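# Sharp average stability of solution sets of nonmonotone two-stage stochastic linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage stochastic linear variational inequalities with a box-constrained first stage and a P-matrix complementarity problem in the second stage, under first-moment conditions and without monotonicity. We ask how often the solution set is unstable as the constant vector $q$ of the first stage ranges over a unit ball. If a change of distribution moves the expected mapping by a small amount $\delta$, then, on average over $q$, the solution set moves by $O(\delta\log(1/\delta))$ in Hausdorff distance and the number of solutions changes by $O(\sqrt\delta)$. The global condition number exceeds $t$ on a set of $q$ of measure $O(t^{-1}\log t)$. The constants depend only on the dimensions of the two stages, the diameter of the box and a Lipschitz bound. Under second-moment conditions, sample average approximation with $K$ samples has average Hausdorff error $O(K^{-1/2}\log K)$ and miscounts the solutions with average probability $O(K^{-1/4})$. All five orders are sharp, the last two in the minimax sense.

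**Keywords** two-stage stochastic variational inequality · Hausdorff stability · number of solutions · growth function · sample average approximation

## 1 Introduction

Let $X=[l,u]\subset\mathbb R^n$ be a box with $l<u$, and let $P$ be a probability distribution on a Borel set $\Xi\subseteq\mathbb R^s$. We study the problem

$$
\begin{cases}
0\in Ax+\mathbb E_P[B(\xi)y(\xi)]+q+\mathcal N_X(x),\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\text{for }P\text{-a.e. }\xi .
\end{cases}\tag{1}
$$

Here $y(\xi)\in\mathbb R^m$, the data $B,M,N,q_2$ are Borel functions, and $\mathcal N_X$ is the normal cone. Every $M(\xi)$ is a P-matrix, so the second line has a unique solution $y^*(x,\xi)$. Put

$$g(x,\xi)=B(\xi)y^*(x,\xi),\qquad \Phi_P(x)=Ax+\mathbb E_P[g(x,\xi)].$$

For continuous $\Psi:X\to\mathbb R^n$, the set $\mathrm{SOL}(\Psi,q)=\{x\in X:0\in\Psi(x)+q+\mathcal N_X(x)\}$ is nonempty and compact. The first-stage solutions of (1) form the set $S(P,q)=\mathrm{SOL}(\Phi_P,q)$.

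Two-stage and multistage stochastic variational inequalities were introduced in [3,18]. Their discretization under strong monotonicity is analyzed in [2,5]. Exponential convergence of sample average approximation (SAA) is proved in [4], and [7] gives asymptotic normality and local minimax optimality near a regular solution.

Jiang, Chen and Chen [12] treat (1) without monotonicity. They work with the residual and its growth function,

$$f_P(x)=\|x-\Pi(x-\Phi_P(x)-q)\|^2,\qquad \psi_P(\tau)=\inf\{f_P(x):x\in X,\ d(x,S(P,q))\ge\tau\},$$

where $\Pi$ is the projection onto $X$. For compact $\Xi$ and bounded data, they show that $S(Q,q)$ lies within $\psi_P^{-1}(L_1\mathbb D_{TV}(P,Q))$ of $S(P,q)$, where $\mathbb D_{TV}$ is the total variation metric and $L_1$ is a constant. This leaves the size of $\psi_P$ undetermined and gives no information on the number of solutions. It is also one-sided: persistence of a given solution is obtained in [12] only under the subinvertibility hypothesis of [15].

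Two-sided stability cannot hold at every $q$. In Section 4, a Cantor set of solutions collapses to one point under arbitrarily small changes of $P$. We therefore ask: *for an arbitrary distribution, how large is the set of vectors $q$ at which solutions are lost, created or displaced?* Averaging over part of the data is the viewpoint of smoothed analysis [20].

Our answers are as follows. Let $W$ be any ball of radius one, let $P$ and $Q$ satisfy the first-moment Assumption 1 below, and let $\delta=\max_X\|\Phi_P-\Phi_Q\|$. Theorems 1 and 2 give

$$\int_W d_H(S(P,q),S(Q,q))\,dq\le c\,\delta\log(2+1/\delta),\qquad \int_W|\#S(P,q)-\#S(Q,q)|\,dq\le c\sqrt\delta .$$

The constant depends only on $n$, $m$, the diameter of $X$ and the Lipschitz bound in that assumption. We also determine the worst-case tail of the condition number, which quantifies the quadratic growth of $\psi_P$ for almost every $q$. Under second moments, Theorem 3 gives the corresponding rates for SAA. Theorem 4 shows that none of these orders can be improved.

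The closest earlier results are of Sard type. Generic finiteness and regularity are known for smooth complementarity problems [19] and for semialgebraic or tame mappings [8,11]. A Sard theorem for differences of convex functions in the plane is proved in [16]. Indeed, finiteness and local stability of $S(P,q)$ for almost every $q$ follow from Rademacher's theorem and the area formula, and only the quantitative statements are claimed as new.

Yomdin's quantitative Sard theorem [23] shows that, for a $C^2$ map of a cube in $\mathbb R^n$ into $\mathbb R^n$, the $\delta$-neighborhood of the critical values has measure $O(\sqrt\delta)$. Our mapping $\Phi_P$ need be neither differentiable nor tame. Moreover, discarding that neighborhood costs order $\sqrt\delta$ even for $n=1$. To reach $\delta\log(1/\delta)$, we show that most nearly critical values do not move the solution set far.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb B(z,r)$ is a closed ball, and $d_H$ is the Hausdorff distance. We write $\#$ for cardinality, $|\cdot|$ for outer Lebesgue measure, and $d_X$ for the diameter of $X$. As in [12], $\mathbb D_{TV}(P,Q)=\sup_{|h|\le1}|\mathbb E_Ph-\mathbb E_Qh|$. We put $\chi(\delta)=\delta\log(2+1/\delta)$ and $\chi(0)=0$. This function is concave and increasing.

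Section 2 contains the stability results, Section 3 treats SAA, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Quantitative stability

### 2.1 Prerequisites

Define

$$\lambda(\xi)=\|B(\xi)\|\,\|N(\xi)\|\max_{\emptyset\ne J\subseteq\{1,\dots,m\}}\|M_{J\times J}^{-1}(\xi)\|,\qquad b(\xi)=\|g(l,\xi)\| .$$

The map $g(\cdot,\xi)$ is Lipschitz with constant $\lambda(\xi)$; see [6] and [12, Proposition 1].

**Assumption 1** *The distribution $P$ satisfies $\mathbb E_P[b]<\infty$ and $\|A\|+\mathbb E_P[\lambda]\le L$.*

We then write $P\in\mathcal P(L)$. This is essentially the hypothesis under which [12, Proposition 3] proves that solutions exist. In this section, $c$ and the constants implicit in $\lesssim$ depend only on $n,m,L,d_X$. We put $\Delta(P,Q)=\max_X\|\Phi_P-\Phi_Q\|$.

**Definition 1** The *stability modulus* and the *condition number* of (1) are

$$\mu_P(q,\delta)=\sup_\Psi d_H\big(S(P,q),\mathrm{SOL}(\Psi,q)\big),\qquad \kappa_P(q)=\sup_{\delta>0}\frac{\mu_P(q,\delta)}{\delta},$$

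where $\Psi$ ranges over all continuous maps with $\max_X\|\Psi-\Phi_P\|\le\delta$.

Testing solutions against all continuous perturbations is also the idea behind the robustness of intersections in [9]. The map $\mathrm{SOL}$ has a closed graph, so it is Borel as a map into the compact subsets of $X$. The superlevel sets of $\mu_P(\cdot,\delta)$ and $\kappa_P$ are therefore projections of Borel sets, and hence Lebesgue measurable [14].

We use Robinson's normal map [17],

$$F_\Psi(z)=\Psi(\Pi z)+z-\Pi z,\qquad z\in\mathbb R^n .$$

The projection $\Pi$ is a bijection from $F_\Psi^{-1}(-q)$ onto $\mathrm{SOL}(\Psi,q)$, with inverse $x\mapsto x-\Psi(x)-q$.

Fix $P\in\mathcal P(L)$ and $W=\mathbb B(q_0,1)$, and write $F=F_{\Phi_P}$. Then $F$ is Lipschitz with constant $\Lambda=L+1$, and $\sup\|F_\Psi-F\|=\max_X\|\Psi-\Phi_P\|$. A *$\delta$-perturbation* of $F$ is a continuous map $G$ with $\sup\|G-F\|\le\delta$.

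If $q\in W$ and $\|F(z)+q\|\le1$, then $z$ lies within $2+\Lambda d_X$ of $l-\Phi_P(l)-q_0$. Fix a cube $Z$ with integer vertices and side $\lesssim1$ that contains all such $z$.

For $h=1,\frac12,\frac14,\dots$, let $\mathcal D_h$ be the family of closed dyadic cubes of side $h$ in $Z$. For $C\in\mathcal D_h$, let $C^*$ be the concentric closed ball of radius $4\sqrt n\,h$. If $C\subseteq C'$, then $C^*\subseteq C'^*$. Define

$$\omega_C=\min_{T\in\mathbb R^{n\times n}}\mathrm{Lip}(F-T;\,C^*).$$

Choose a minimizer $T_C$, with singular values $\sigma_1(C)\ge\dots\ge\sigma_n(C)$. We have $\omega_C\le\Lambda$ and $\sigma_1(C)\le2\Lambda$. For $C\subseteq C'$,

$$\omega_C\le\omega_{C'},\qquad|\sigma_i(C)-\sigma_i(C')|\le\|T_C-T_{C'}\|\le2\omega_{C'} .\tag{2}$$

Enclosing $F(C)$ in a box aligned with the left singular vectors of $T_C$ gives

$$|F(C)+\mathbb B(0,\delta)|\le\prod_{i=1}^n\big(\sqrt n\,(\sigma_i(C)+\omega_C)h+2\delta\big).\tag{3}$$

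The complementarity structure enters through the following lemma. A related estimate for gradients of convex functions appears in [1].

**Lemma 1** *For every dyadic $h\le1$, we have $\sum_{C\in\mathcal D_h}\omega_C\lesssim h^{1-n}$.*

*Proof* Write $F=\mathbb E_P[F_\xi]$, where $F_\xi(z)=A\Pi z+g(\Pi z,\xi)+z-\Pi z$. The map $F_\xi$ has Lipschitz constant at most $1+\|A\|+\lambda(\xi)$.

Fix $\xi$. The hyperplanes $z_i=l_i$ and $z_i=u_i$ cut out $3^n$ regions on which $\Pi$ is affine. For $J\subseteq\{1,\dots,m\}$, the vector given by $y_J=-M_{J\times J}^{-1}(Nx+q_2)_J$ and $y_{J^c}=0$ equals $y^*(x,\xi)$ whenever $m$ affine functions of $x$ are nonnegative. At each $x$, this happens for some $J$.

Compose these affine functions with the affine pieces of $\Pi$, and take the zero sets of the nonconstant compositions. Together with the first $2n$ hyperplanes, this gives at most $2n+3^nm2^m$ hyperplanes. On a ball that misses all of them, $\Pi$ is affine and a single $J$ is valid, so $F_\xi$ is affine.

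Let $\Xi_C$ be the Borel set of those $\xi$ for which $F_\xi$ is not affine on $C^*$. Then

$$\omega_C\le\mathbb E_P\big[(1+\|A\|+\lambda)\mathbf 1_{\Xi_C}\big].$$

The cubes $C\in\mathcal D_h$ for which $C^*$ meets a given hyperplane lie in a slab of width $\lesssim h$, so their number is $\lesssim h^{1-n}$. Hence $\sum_C\mathbf 1_{\Xi_C}(\xi)\lesssim h^{1-n}$ for every $\xi$. Summing the displayed bound over $C$ proves the lemma. □

Let $\mathcal E(r,\delta)$ be the set of $v\in\mathbb R^n$ for which there are $z\in Z$ and a $\delta$-perturbation $G$ with

$$\|F(z)-v\|\le\delta,\qquad v\notin G(\mathbb B(z,r)).$$

This set increases with $\delta$ and decreases with $r$.

**Lemma 2** *If $q\in W$, $0<\delta\le1$ and $\mu_P(q,\delta)>r>0$, then $-q\in\mathcal E(r,\delta)$.*

*Proof* Suppose $-q\notin\mathcal E(r,\delta)$, and let $\max_X\|\Psi-\Phi_P\|\le\delta$. If $F(z)=-q$, then $z\in Z$, so $F_\Psi$ takes the value $-q$ in $\mathbb B(z,r)$. If $F_\Psi(z)=-q$, then $\|F(z)+q\|\le\delta$ and $z\in Z$. Taking $G=F$, we see that $F$ takes the value $-q$ in $\mathbb B(z,r)$. Since $\Pi$ is nonexpansive, $\mu_P(q,\delta)\le r$. □

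### 2.2 Persistence of solutions

This subsection uses only the Lipschitz continuity of $F$ and the inequality in Lemma 1. We begin with a standard consequence of Brouwer's theorem.

**Lemma 3** *Let $T$ have smallest singular value $\sigma$, and let $\rho,\delta>0$. Suppose that $\mathrm{Lip}(F-T;\mathbb B(z,\rho))\le\sigma/2$, $\sigma\rho\ge4\delta$ and $\|F(z)-v\|\le\delta$. Then $v\in G(\mathbb B(z,\rho))$ for every $\delta$-perturbation $G$.*

*Proof* For $z'\in\mathbb B(z,\rho)$,

$$\|z'-T^{-1}(G(z')-v)-z\|\le(\sigma\rho/2+2\delta)/\sigma\le\rho .$$

So $z'\mapsto z'-T^{-1}(G(z')-v)$ has a fixed point in the ball. □

For a cube $C$, let $\mathcal E_C(\delta)$ be the set of $v\in F(C)+\mathbb B(0,\delta)$ such that $v\notin G(C^*)$ for some $\delta$-perturbation $G$. The next lemma imposes no condition on the smallest singular value. However often $F$ folds in the remaining direction, only the two outermost folds matter.

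**Lemma 4** *Let $n\ge2$ and $C\in\mathcal D_h$. If $\sigma:=\sigma_{n-1}(C)\ge4\max\{\omega_C,\delta/h\}$, then $|\mathcal E_C(\delta)|\lesssim\delta\sigma h^{n-1}$.*

*Proof* Put $\rho=\sqrt n\,h$. After rigid changes of coordinates in the domain and the range, we may assume that $C^*=\mathbb B(0,4\rho)$, $C\subseteq\mathbb B(0,\rho/2)$, $F(0)=0$ and $T_C=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$.

Write $z=(w,t)\in\mathbb R^{n-1}\times\mathbb R$ and $F=(F',F_n)$. Then

$$F'=T'w+R'(w,t),\qquad F_n=\sigma_nt+R_n(w,t),$$

where $\|T'^{-1}\|=1/\sigma$, and $R=(R',R_n)$ vanishes at $0$ and is $(\sigma/4)$-Lipschitz on $C^*$. Note that $\delta/\sigma\le\rho/4$.

Let $Y=\{p\in\mathbb R^{n-1}:\|T'^{-1}p\|\le\rho\}$. For $p\in Y$ and $|t|\le\rho$, the map $w\mapsto T'^{-1}(p-R'(w,t))$ is a contraction of $\{\|w\|\le2\rho\}$ into itself, since its norm is at most $\rho+3\rho/4$. Its fixed point $w(p,t)$ is continuous in $(p,t)$ and satisfies $F'(w(p,t),t)=p$. Put

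$$\gamma(p,t)=F_n(w(p,t),t),\qquad\gamma^-(p)=\min_{|t|\le\rho}\gamma(p,t),\qquad\gamma^+(p)=\max_{|t|\le\rho}\gamma(p,t).$$

For fixed $t$, the map $F'$ expands distances in $w$ by a factor of at least $3\sigma/4$, while $F_n$ is $(\sigma/4)$-Lipschitz in $w$. Therefore

$$|F_n(w,t)-\gamma(p,t)|\le\tfrac13\|F'(w,t)-p\|\qquad(p\in Y,\ \|w\|\le2\rho,\ |t|\le\rho).\tag{4}$$

Let $v=(p,\eta)$ be within $\delta$ of $F(w_0,t_0)$, where $(w_0,t_0)\in C$. Then $\|T'^{-1}p\|\le\rho/2+\rho/8+\rho/4$, so $p\in Y$. By (4), $|\eta-\gamma(p,t_0)|\le4\delta/3$. Hence

$$\gamma^-(p)-2\delta\le\eta\le\gamma^+(p)+2\delta .$$

We claim that $v\notin\mathcal E_C(\delta)$ if $\gamma^-(p)+2\delta\le\eta\le\gamma^+(p)-2\delta$. Choose $t^\pm$ with $\gamma(p,t^\pm)=\gamma^\pm(p)$. These points are distinct. Let $I$ be the closed interval between them, let $\Pi_I$ be the projection onto $I$, and put $e=\mathrm{sign}(t^+-t^-)$. For a $\delta$-perturbation $G=(G',G_n)$, consider

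$$(w,t)\mapsto\Big(w-T'^{-1}(G'(w,t)-p),\ \ \Pi_I\big(t-e\,(G_n(w,t)-\eta)\big)\Big)$$

on $\{\|w\|\le2\rho\}\times I\subseteq C^*$. The first component has norm at most $\rho+3\rho/4+\rho/4$, so Brouwer's theorem gives a fixed point $(w,t)$.

At this point $G'(w,t)=p$, and (4) gives $|G_n(w,t)-\gamma(p,t)|\le4\delta/3$. If $t=t^-$, then $G_n(w,t)<\eta$, and the second component moves $t$ toward $t^+$. This is impossible at a fixed point. The case $t=t^+$ is excluded in the same way. Thus $t$ is interior to $I$ and $G_n(w,t)=\eta$, which proves the claim.

It follows that $\mathcal E_C(\delta)$ lies within vertical distance $2\delta$ of the graphs of the continuous functions $\gamma^\pm$ over $Y$. Its measure is at most

$$8\delta|Y|\lesssim\delta\rho^{n-1}\sigma_1\cdots\sigma_{n-1}\lesssim\delta\sigma h^{n-1}.\qquad\square$$

We assemble these local estimates by a stopping-time argument.

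**Proposition 1** *For $0<\delta\le r\le1$,*

$$|\mathcal E(r,\delta)|\lesssim\delta/r+\delta\log(2r/\delta).$$

*Proof* Let $h_0$ be the largest dyadic number not exceeding $r/(5\sqrt n)$. If a cube $C$ has side at most $h_0$ and $z\in C$, then $C^*\subseteq\mathbb B(z,r)$. So for any cover of $Z$ by such cubes, the sets $\mathcal E_C(\delta)$ cover $\mathcal E(r,\delta)$.

If $n=1$, then $F(C^*)$ is an interval. By the intermediate value theorem, $\mathcal E_C(\delta)$ lies within $\delta$ of its endpoints. Summing over $\mathcal D_{h_0}$ gives $|\mathcal E(r,\delta)|\lesssim\delta/r$.

Let $n\ge2$. Call $C\in\mathcal D_h$ *resolved* if

$$\omega_C\le\max\{\sigma_{n-1}(C)/4,\ \delta/h\}.$$

Start with $\mathcal D_{h_0}$, and repeatedly replace every unresolved cube by its $2^n$ children. An unresolved cube has side greater than $\delta/\Lambda$. The process therefore ends with a cover of $Z$ by resolved cubes, each of side $h\gtrsim\delta$. For these cubes,

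$$|\mathcal E_C(\delta)|\lesssim\delta h^{n-1}\big(\sigma_{n-1}(C)+\delta/h\big).\tag{5}$$

Indeed, if $\sigma_{n-1}(C)\ge4\delta/h$, then Lemma 4 applies. Otherwise $\omega_C\le\delta/h$, and (3) bounds the measure by a constant times $h^{n-2}\delta^2$.

By (5), the final cubes in $\mathcal D_{h_0}$ contribute a total of $\lesssim h_0^{-n}\,\delta h_0^{n-1}\lesssim\delta/r$.

Every other final cube $C$ has an unresolved parent $\hat C$. By (2),

$$\sigma_{n-1}(C)\le\sigma_{n-1}(\hat C)+2\omega_{\hat C}\le6\omega_{\hat C},\qquad\delta/h\le2\omega_{\hat C}.$$

Hence $|\mathcal E_C(\delta)|\lesssim\delta h^{n-1}\omega_{\hat C}$. By Lemma 1, each generation contributes $\lesssim\delta$. There are at most $1+\log_2(\Lambda r/\delta)$ generations. □

**Proposition 2** *For $0<\varepsilon\le1$,*

$$\Big|\bigcup_{j\ge0}\mathcal E(2^{-j},\varepsilon2^{-j})\Big|\lesssim\varepsilon\log(2/\varepsilon).$$

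*Proof* By Proposition 1, the dyadic scales $r>\varepsilon$ contribute at most a constant times

$$\sum_{\varepsilon<r\le1}\big(\varepsilon+\varepsilon r\log(2/\varepsilon)\big)\lesssim\varepsilon\log(2/\varepsilon).$$

For the remaining scales, put $U_C=F(C)+\mathbb B(0,10\sqrt n\,\varepsilon h)$ for $C\in\mathcal D_h$. By (3),

$$|U_C|\lesssim h^n(\sigma_n(C)+\omega_C+\varepsilon).\tag{6}$$

Let $r\le\varepsilon$ and $v\in\mathcal E(r,\varepsilon r)$, and let $z$ be the point in the definition of this set. Let $h$ be the largest dyadic number not exceeding $r/(5\sqrt n)$, and choose $C\in\mathcal D_h$ containing $z$. Then $h\le\varepsilon$ and $v\in U_C$. Since $\mathbb B(z,h)\subseteq C^*\subseteq\mathbb B(z,r)$, the hypotheses of Lemma 3 must fail for $T=T_C$ and $\rho=h$. Therefore

$$\sigma_n(C)\le2\omega_C+40\sqrt n\,\varepsilon .\tag{7}$$

If $\omega_C>\varepsilon$, then (6) and (7) give $|U_C|\lesssim h^n\omega_C$. By Lemma 1, all such cubes together contribute $\lesssim\sum_{h\le\varepsilon}h\lesssim\varepsilon$.

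If $\omega_C\le\varepsilon$, let $C'$ be the largest dyadic cube of side at most one with $C\subseteq C'$ and $\omega_{C'}\le\varepsilon$. By (2) and (7), $\sigma_n(C')\lesssim\varepsilon$. Thus $v\in U_{C'}$ and $|U_{C'}|\lesssim\varepsilon|C'|$. Distinct maximal cubes have disjoint interiors, so their total contribution is $\lesssim\varepsilon|Z|$. □

The last proposition keeps track of individual solutions.

**Proposition 3** *For $0<\delta\le1$, there is a Borel set $Z_\delta\subseteq Z$ such that*

$$\int_{\mathbb R^n}\#(F^{-1}(v)\cap Z_\delta)\,dv\lesssim\sqrt\delta$$

*and the following holds. For every $v$ and every $\delta$-perturbation $G$, there is an injection from $F^{-1}(v)\cap(Z\setminus Z_\delta)$ into $G^{-1}(v)$ that moves each point by at most $\sqrt\delta$.*

*Proof* At a point of differentiability, let $\sigma(z)$ be the smallest singular value of $\nabla F(z)$. Call $z\in Z$ *good* if $\nabla F(z)$ exists, $\sigma(z)\ge8\sqrt\delta$, and

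$$\mathrm{Lip}\big(F-\nabla F(z);\,\mathbb B(z,2\rho(z))\big)\le\sigma(z)/2,\qquad\rho(z):=4\delta/\sigma(z).\tag{8}$$

Let $Z_\delta$ be the Borel set of the other points of $Z$.

For good $z\in F^{-1}(v)$, Lemma 3 gives a point of $G^{-1}(v)$ within $\rho(z)\le\sqrt\delta/2$ of $z$. Suppose that two good points $z,z'\in F^{-1}(v)$ with $\rho(z')\le\rho(z)$ receive the same point. Then $z'\in\mathbb B(z,2\rho(z))$. By (8), $F$ is injective on this ball, so $z=z'$.

By the area formula [10], the integral in the statement equals $\int_{Z_\delta}|\det\nabla F|$. Also $|\det\nabla F(z)|\le\Lambda^{n-1}\sigma(z)$. Points of nondifferentiability form a null set, and points with $\sigma(z)<8\sqrt\delta$ contribute $\lesssim\sqrt\delta$.

At any other $z\in Z_\delta$, condition (8) fails. Choose a dyadic $h$ with $h/2<2\rho(z)\le h$, and a cube $C\in\mathcal D_h$ containing $z$. Then $h\le1$, $h<2\sqrt\delta$ and $\mathbb B(z,2\rho(z))\subseteq C^*$. Since $\|\nabla F(z)-T_C\|\le\omega_C$, the failure of (8) gives $\sigma(z)<4\omega_C$. By Lemma 1, these points contribute at most a constant times

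$$\sum_{h<2\sqrt\delta}\ \sum_{C\in\mathcal D_h}h^n\omega_C\lesssim\sqrt\delta .\qquad\square$$

### 2.3 Stability of solution sets

**Theorem 1** *Let $P\in\mathcal P(L)$, and let $W$ be a ball of radius one. There is $c=c(n,m,L,d_X)$ such that*

$$\int_W\mu_P(q,\delta)\,dq\le c\,\chi(\delta)\qquad(\delta>0),\tag{9}$$

$$|\{q\in W:\kappa_P(q)>t\}|\le c\,\frac{\log t}{t}\qquad(t\ge2).\tag{10}$$

*In particular, $\int_Wd_H(S(P,q),S(Q,q))\,dq\le c\,\chi(\Delta(P,Q))$ whenever $\Phi_Q$ is defined and continuous on $X$.*

*Proof* We always have $\mu_P\le d_X$, which gives (9) for $\delta>1$. For $\delta\le1$, Lemma 2 and Proposition 1 give

$$
\begin{aligned}
\int_W\mu_P(q,\delta)\,dq&=\int_0^{d_X}|\{q\in W:\mu_P(q,\delta)>r\}|\,dr\\
&\lesssim\delta+\int_\delta^1\Big(\frac\delta r+\delta\log\frac2\delta\Big)dr+d_X\,|\mathcal E(1,\delta)|\lesssim\delta\log\frac2\delta .
\end{aligned}
$$

For (10), we may assume $t\ge\beta:=\max\{2,d_X\}$. If $\kappa_P(q)>t$, then $\mu_P(q,\delta)>t\delta$ for some $\delta>0$. Hence $t\delta<d_X$ and $\delta<1$.

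Let $r$ be the largest dyadic number with $r\le\min\{1,t\delta\}$. Then $\delta\le\beta r/t$. By Lemma 2, $-q\in\mathcal E(r,\beta r/t)$. Now apply Proposition 2 with $\varepsilon=\beta/t$. □

**Theorem 2** *Let $P,Q\in\mathcal P(L)$, let $W$ be a ball of radius one, and put $\delta=\Delta(P,Q)$. There is $c=c(n,m,L,d_X)$ such that $\int_W\#S(P,q)\,dq\le c$ and*

$$\int_W|\#S(P,q)-\#S(Q,q)|\,dq\le c\sqrt\delta .\tag{11}$$

*Moreover, for all $q\in W$ outside a set of measure at most $c\sqrt\delta$, there is a bijection from $S(P,q)$ onto $S(Q,q)$ that moves each point by at most $\sqrt\delta$.*

*Proof* The area formula gives $\int_W\#S(P,q)\,dq\le\Lambda^n|Z|$, and the same argument applies to $Q$. Both solution sets are thus finite for almost every $q$, and we may assume $0<\delta\le1$.

Proposition 3 with $G=F_{\Phi_Q}$ gives

$$\#S(P,q)-\#S(Q,q)\le\#(F^{-1}(-q)\cap Z_\delta).$$

The integral of the right-hand side is $\lesssim\sqrt\delta$. Exchanging $P$ and $Q$ proves (11).

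Outside a set of measure $\lesssim\sqrt\delta$, both solution sets are finite and both integer-valued right-hand sides vanish. Proposition 3 then gives injections in both directions, and these must be bijections. Projecting by $\Pi$ completes the proof. □

The center of $W$ is arbitrary. Summing over a cover by unit balls therefore gives bounds of the same orders for expectations and probabilities when $q$ is, for instance, a nondegenerate Gaussian vector.

We now return to the growth function and the metric of [12].

**Corollary 1** *Let $P\in\mathcal P(L)$.*

*(i) For almost every $q$, the number $\kappa_P(q)$ is finite and*

$$\psi_P(\tau)\ge\big(1+(1+L)\kappa_P(q)\big)^{-2}\tau^2\qquad(\tau\ge0).$$

*(ii) Suppose also that $Q\in\mathcal P(L)$ and $\|g\|\le\Gamma$ on $X\times\Xi$. Put $\varepsilon=\Gamma\,\mathbb D_{TV}(P,Q)$. Then $d_H(S(P,q),S(Q,q))\le\kappa_P(q)\,\varepsilon$ for almost every $q$, and*

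$$\int_Wd_H(S(P,q),S(Q,q))\,dq\le c\,\chi(\varepsilon),\qquad\int_W|\#S(P,q)-\#S(Q,q)|\,dq\le c\sqrt\varepsilon .$$

*Proof* (i) Finiteness follows from (10). For $x\in X$, put $\bar x=\Pi(x-\Phi_P(x)-q)$ and $e=x-\bar x$, so that $f_P(x)=\|e\|^2$. Then $\bar x\in\mathrm{SOL}(\Phi_P+a,q)$ for the constant vector $a=\Phi_P(x)-\Phi_P(\bar x)-e$. Since $\|a\|\le(1+L)\|e\|$,

$$d(x,S(P,q))\le\big(1+(1+L)\kappa_P(q)\big)\|e\| .$$

(ii) Testing $g(x,\cdot)$ against unit vectors gives $\Delta(P,Q)\le\varepsilon$. Apply Definition 1 and Theorems 1 and 2. □

Under the hypotheses of [12, Theorem 1], both $g$ and $\lambda$ are bounded. Part (ii) then applies to all distributions on $\Xi$ with a single constant.

## 3 Rate of convergence

Let $P_K$ be the empirical distribution of $K$ independent samples from $P$.

**Assumption 2** *We have $\mathbb E_P[\lambda^2+b^2]\le\Sigma^2$ for a constant $\Sigma>0$.*

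In this section, constants depend only on $n,m,d_X,\|A\|,\Sigma$.

**Lemma 5** *Under Assumption 2, $\mathbb E[\Delta(P,P_K)]\le cK^{-1/2}$.*

*Proof* We use the following maximal inequality [22, Corollary 19.35]. For a class $\mathcal F$ with envelope $H$, the quantity $\sqrt K\,\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{P_K}f-\mathbb E_Pf|$ is at most a universal constant times

$$\int_0^{\|H\|_{L^2(P)}}\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F,L^2(P))}\,d\varepsilon,$$

where $N_{[\,]}$ is the bracketing number.

For $\mathcal F=\{g_i(x,\cdot):x\in X\}$, take $H=b+d_X\lambda$. The brackets $g_i(x_j,\cdot)\pm\eta\lambda$, with $\{x_j\}$ an $\eta$-net of $X$, show that $N_{[\,]}(\varepsilon)\le(1+4d_X\Sigma/\varepsilon)^n$. The integral is therefore bounded by a constant. Sum over $i=1,\dots,n$. □

**Theorem 3** *Let Assumption 2 hold, let $W$ be a ball of radius one, and let $K\ge2$. Then*

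$$\int_W\mathbb E\big[d_H(S(P_K,q),S(P,q))\big]\,dq\le c\,\frac{\log K}{\sqrt K},\tag{12}$$

$$\int_W\mathbb P\{\#S(P_K,q)\ne\#S(P,q)\}\,dq\le c\,K^{-1/4}.\tag{13}$$

*Proof* Put $L=\|A\|+\Sigma+1$, so that $P\in\mathcal P(L)$. By Theorem 1 and Jensen's inequality, the left-hand side of (12) is at most $c\,\chi(\mathbb E[\Delta(P,P_K)])$. Lemma 5 gives (12).

By Chebyshev's inequality, $P_K\in\mathcal P(L)$ with probability at least $1-\Sigma^2/K$. On this event Theorem 2 applies. The left-hand side of (13) is thus at most

$$|W|\,\Sigma^2/K+c\,\big(\mathbb E[\Delta(P,P_K)]\big)^{1/2},$$

and Lemma 5 gives (13). □

For an individual $q$, Definition 1 and Lemma 5 give $\mathbb E[d_H(S(P_K,q),S(P,q))]\le c\,\kappa_P(q)K^{-1/2}$. The logarithm in (12) arises because $\kappa_P$ need not be integrable.

## 4 Sharpness

### 4.1 An instance with affine data

Take $n=m=1$ and

$$X=[0,1],\quad\Xi=[-1,1]^2,\quad A=0,\quad B(\xi)=\xi_2,\quad M=1,\quad N=-1,\quad q_2(\xi)=\xi_1 .\tag{14}$$

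Then $g(x,\xi)=\xi_2(x-\xi_1)_+$. Every distribution on $\Xi$ satisfies Assumptions 1 and 2 with $L=1$ and $\Sigma^2=2$. Let $W=[-1,1]$.

Let $\phi(x)=\sum_ic_i(x-x_i)_+$ be a finite or countable sum with $x_i\in[0,1]$ and $\sum_i|c_i|\le1/2$. Let $\nu$ be the measure with mass $|c_i|$ at $(x_i,\mathrm{sign}\,c_i)$ and mass $\frac12-\sum_i|c_i|$ at $(0,0)$. Let $\nu_\pm$ be the uniform distribution on the two points $(-1,\pm1)$ and $(0,\mp1)$. For $0\le\theta\le1/4$, put

$$P^\theta=\nu+(\tfrac14+\theta)\nu_++(\tfrac14-\theta)\nu_- .$$

The expectation of $g(x,\cdot)$ under $\nu_\pm$ is $\pm1/2$ for all $x\in X$. Hence

$$\Phi_{P^\theta}=\phi+\theta,\qquad\Delta(P^0,P^\theta)=\theta,\qquad\mathbb D_{TV}(P^0,P^\theta)=2\theta .$$

The set $S(P^\theta,-v)$ consists of the solutions of $\phi(x)+\theta=v$, together with $0$ if $\phi(0)+\theta\ge v$, and $1$ if $\phi(1)+\theta\le v$.

**Theorem 4** *For the instance (14), there is $c_0>0$ with the following properties.*

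*(i) There is a single $\phi$ such that, for all small $\theta>0$ and all large $t$,*

$$\int_Wd_H(S(P^0,q),S(P^\theta,q))\,dq\ge c_0\theta\log\frac1\theta,\qquad|\{q\in W:\kappa_{P^0}(q)>t\}|\ge c_0\frac{\log t}t .$$

*(ii) For every small $\theta>0$, there is a $\phi$ such that*

$$|\{q\in W:\#S(P^0,q)\ne\#S(P^\theta,q)\}|\ge c_0\sqrt\theta .$$

*(iii) Let $K$ be large. Let $\hat S(q)$ be a nonempty compact set and $\hat n(q)$ an integer, both depending measurably on $q$ and on $K$ independent samples from $P$. Then*

$$\sup_P\int_W\mathbb E\big[d_H(\hat S(q),S(P,q))\big]dq\ge c_0\frac{\log K}{\sqrt K},\qquad\sup_P\int_W\mathbb P\{\hat n(q)\ne\#S(P,q)\}\,dq\ge c_0K^{-1/4}.$$

*Proof* (i) We use the Smith–Volterra–Cantor construction. At step $j\ge1$, remove an open middle interval of length $4^{-j}$ from each of the $2^{j-1}$ closed intervals that remain of $[0,1]$. The closed intervals left after step $j$ are longer than $2^{-j-1}$. Put

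$$H_j=16^{-j-1},\qquad\varepsilon_j=2^{1-j}H_j=32^{-j}/8 .$$

On the intervals removed at step $j$, let $\phi$ consist of symmetric tents with heights

$$a_{ij}=H_j+i\varepsilon_j,\qquad0\le i<2^{j-1}.$$

Let $\phi=0$ on the Cantor set. A tent of height $a$ and base $w$ contributes $8a/w$ to $\sum|c_i|$. Since $a_{ij}<2H_j$,

$$\sum|c_i|\le\sum_{j\ge1}2^{j-1}\cdot16H_j4^j=\tfrac12 .$$

The intervals $(a_{ij},a_{ij}+\varepsilon_j)$ are pairwise disjoint subsets of $(0,1/2)$. Let $0<\theta\le\varepsilon_j$ and $v\in(a_{ij},a_{ij}+\theta)$. Then $0<v-\theta<a_{ij}$, so $S(P^\theta,-v)$ contains a point in the base of tent $(i,j)$.

On the other hand, $S(P^0,-v)$ consists of the point $1$ and of points in the bases of taller tents. All these tents belong to steps at most $j$. Each such point is separated from tent $(i,j)$ by a closed interval left after step $j$. Hence

$$d_H(S(P^0,-v),S(P^\theta,-v))\ge2^{-j-1}.\tag{15}$$

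Each step $j$ with $\varepsilon_j\ge\theta$ contributes at least $2^{j-1}\theta\,2^{-j-1}=\theta/4$ to the integral. For small $\theta$, there are $\lfloor\log_{32}(1/(8\theta))\rfloor$ such steps. This proves the first bound.

For the second, put $\theta_j=2^{-j-2}/t$. If $2\cdot16^j\le t$, then $\theta_j\le\varepsilon_j$, and (15) gives $\kappa_{P^0}(-v)\ge2t$ for $v\in(a_{ij},a_{ij}+\theta_j)$. These intervals have total length $\lfloor\log_{16}(t/2)\rfloor/(8t)$.

(ii) Put $k=\lfloor(32\theta)^{-1/2}\rfloor$ and $\varepsilon=1/(32k^2)\ge\theta$. Let $\phi(0)=0$. On consecutive intervals of length $1/(2k)$, let $\phi$ alternately rise linearly by $3\varepsilon$ and fall linearly by $\varepsilon$. Then $\sum|c_i|\le16k^2\varepsilon=1/2$ and $\phi(1)=2k\varepsilon$.

For $1\le i\le2k-1$ and $v\in(i\varepsilon,(i+1)\varepsilon)$, the set $S(P^0,-v)$ has one point if $i$ is odd and three points if $i$ is even. Since $S(P^\theta,-v)=S(P^0,-(v-\theta))$, the counts differ for

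$$v\in(i\varepsilon,i\varepsilon+\theta),\qquad2\le i\le2k-1 .$$

These intervals have total length $(2k-2)\theta$, which is of order $\sqrt\theta$.

(iii) We use Le Cam's two-point method [21]. The distributions $P^\theta$ and $P^0$ differ at four atoms, by $\theta/2$ at each, and $P^0$ gives each of these atoms mass at least $1/8$. Their chi-square divergence is therefore at most $8\theta^2$.

Take $\theta=1/(4\sqrt K)$. The chi-square divergence of the $K$-fold products is at most $(1+8\theta^2)^K-1\le e^{1/2}-1<1$. By the Cauchy–Schwarz inequality, the two product measures have a common part of mass at least $1/2$. The triangle inequality now gives, for every $q$,

$$\mathbb E_0\big[d_H(\hat S(q),S(P^0,q))\big]+\mathbb E_\theta\big[d_H(\hat S(q),S(P^\theta,q))\big]\ge\tfrac12d_H(S(P^0,q),S(P^\theta,q)).$$

Integrate over $q$ and use (i). The same argument with the discrete metric on the counts, together with (ii), gives the second bound. □

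Appending decoupled first-stage coordinates, on which $A$ is the identity, gives the same lower bounds for every $n$.

In (i), the set $S(P^0,0)$ is a Cantor set of measure $1/2$, whereas $S(P^\theta,0)=\{0\}$ for every $\theta>0$. This is the example announced in the introduction. In (ii), the $\theta$-neighborhood of the local extreme values of $\phi$ has measure of order $\sqrt\theta$. So (9) cannot be obtained merely by avoiding critical values.

### 4.2 Lipschitz continuity alone is not sufficient

Lemma 1 cannot be dispensed with. The following construction adapts Kaufman's idea [13] of mapping nested cubes onto a tree.

**Proposition 4** *Let $X=[0,1]^2$. For every integer $k\ge2$, there is a piecewise affine $1$-Lipschitz map $\Phi:X\to\mathbb R^2$ whose stability modulus, defined as in Definition 1, satisfies*

$$\int_{\mathbb B(0,1)}\mu(q,2^{-k})\,dq\ge\frac1{288k^2}.$$

*Proof* Let $X$ be the square of level $0$. Divide each square of level $j-1$ into four quadrants, and shrink each quadrant about its center by the factor $1-1/k$. This produces the squares of level $j$, for $j\le k$. Since $(1-1/k)^k\ge1/4$, the frame between a level-$j$ square $C$ and the boundary of its quadrant has width at least $2^{-j}/(8k)$.

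Let $\zeta_C$ equal $1$ on $C$, vanish outside the quadrant, and decrease linearly with the maximum-norm distance from $C$ in between. Let $e_C\in\{-1,1\}^2$ point from $C$ toward the center of its parent. Define

$$\Phi=\frac1{12k}\sum_{j=1}^k2^{-j}\sum_{C\text{ of level }j}\zeta_C\,e_C .$$

The frames have disjoint interiors, so $\mathrm{Lip}(\Phi)\le8\sqrt2/12<1$. The map vanishes on the boundary of $X$, and its image is a finite union of segments.

For almost every $v\in(0,1/(12k))^2$, there is thus no interior solution for $q=-v$, and $\mathrm{SOL}(\Phi,-v)=\{(1,1)\}$. On the level-$k$ squares inside $[0,1/2]^2$, the map $\Phi$ takes the constant values

$$\frac1{12k}\sum_{j=1}^k2^{-j}e_j,\qquad e_1=(1,1),\quad e_2,\dots,e_k\in\{-1,1\}^2 .$$

One of these is within $2^{-k}$ of $v$. Adding a constant of norm at most $2^{-k}$ to $\Phi$ therefore creates a solution in $[0,1/2]^2$. Hence $\mu(-v,2^{-k})\ge1/2$ on a set of measure $(12k)^{-2}$. □

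Consequently, no positive power of $\delta$ bounds the mean stability modulus uniformly over $1$-Lipschitz maps of the square.

## 5 Concluding remarks

For problem (1) with an integrable Lipschitz modulus, we have determined the worst-case orders of three quantities as the first-stage vector varies: the mean displacement of the solution set, the tail of its condition number, and the mean change in the number of solutions. Under second moments, SAA is minimax optimal in order for estimating both the set and its cardinality. The two tasks have different rates, $K^{-1/2}\log K$ and $K^{-1/4}$.

Two questions remain. Our constants grow at least exponentially with $n$ and $m$, and we have not determined their best dependence on the dimensions. We also do not know whether the term $\delta\log(2r/\delta)$ in Proposition 1 can be removed for $n\ge2$. Removing it would not change the orders in Theorems 1–3.
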